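\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{A Short Proof of the Polarization Criterion for Invertible Binary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korada and \c Sa\c so\u glu showed that the Kronecker powers of an invertible
binary matrix polarize all symmetric binary-input discrete memoryless channels,
unless a column permutation makes the matrix upper triangular, in which case
they leave the mutual information unchanged. A short, self-contained proof of
this theorem is given. Its tools are the pigeonhole principle and the chain
rule and concavity of mutual information. The proof does not require the
channel to be symmetric.
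\end{abstract}

\section{Introduction}

Ar\i kan's polar codes \cite{Ari09} rest on a property of the matrix
\[
G_2=\begin{bmatrix}1&0\\1&1\end{bmatrix}.
\]
Suppose that $2^n$ uniform bits are multiplied by the Kronecker power
$G_2^{\otimes n}$ and sent over a binary-input discrete memoryless channel
(B-DMC). For large $n$, given the channel outputs and the earlier bits, almost
every bit is either nearly determined or nearly uniform. Korada and
\c Sa\c so\u glu \cite[Theorem 1]{KS08} found all invertible binary matrices
that have this effect on symmetric channels; see also \cite{KSU10}.

Their proof has three steps. Hall's theorem and an induction on submatrices
produce a bit that sees a repetition of the channel. An extremal theorem of
information combining \cite{SSZ05} shows that repetition gains a definite
amount of information. The martingale convergence theorem then gives
polarization. The shortest later proof known to us is Mori's
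\cite[Section 2.3]{Mor10}, which also dispenses with symmetry. It uses a
triangular factorization in the first step, and the cutoff rate together with
two inequalities for the Bhattacharyya parameter in the second. Proofs that
cover larger alphabets are given in \cite{Sas12,MT14,BGNRS18}.

In this note the first step is reduced to the pigeonhole principle, and the
second to the fact that a concave function lies above its chords. For the third
we use the second moment argument that Alsan and Telatar \cite{AT16} gave for
$G_2$. We assume only the basic properties of entropy and mutual information
\cite[Chapter 2]{CT06}.

\section{Preliminaries}

Throughout, $W$ is a B-DMC, not necessarily symmetric, and $I(W)\in[0,1]$ is
its mutual information in bits under a uniform input. We write $h$ for the
binary entropy function and $h^{-1}:[0,1]\to[0,\frac12]$ for its increasing
inverse.

Let $G$ be an invertible $\ell\times\ell$ matrix over GF(2), with $\ell\ge2$.
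Independent uniform bits $U_1^\ell$ are encoded as $X_1^\ell=U_1^\ell G$, and
each $X_j$ is sent over its own copy of $W$, with output $Y_j$. The channel
from $U_i$ to $(Y_1^\ell,U_1^{i-1})$ is denoted by $W^{(i)}$, so that
\[
I(W^{(i)})=I(U_i;Y_1^\ell\mid U_1^{i-1}).
\]
The bits $X_1^\ell$ are again independent and uniform, and the chain rule gives
\begin{equation}\label{eqn:chain}
\sum_{i=1}^\ell I(W^{(i)})=I(X_1^\ell;Y_1^\ell)=\ell I(W).
\end{equation}
Let $W_n^{(j)}$, $1\le j\le\ell^n$, be the channels defined in the same way
with $G^{\otimes n}$ in place of $G$; in particular $W_0^{(1)}=W$. They obey
the usual recursion of \cite{Ari09}, which we verify for completeness.

\begin{observation}\label{obs:recursion}
Up to a relabeling of outputs,
$W_{n+1}^{((j-1)\ell+i)}=\bigl(W_n^{(j)}\bigr)^{(i)}$ for $1\le j\le\ell^n$ and
$1\le i\le\ell$.
\end{observation}

\begin{proof}
Write the input bits row by row in an $\ell^n\times\ell$ array $U$. Applying
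$G^{\otimes n}\otimes G$ amounts to forming the uniform array $V=UG$ and then
encoding each column of $V$ by $G^{\otimes n}$. Let $T_k$ consist of the
channel outputs for column $k$ and the first $j-1$ entries of that column of
$V$. The pairs $(V_{jk},T_k)$, $1\le k\le\ell$, are independent uses of
$W_n^{(j)}$, with input vector $(U_{j1},\dots,U_{j\ell})G$. The first $j-1$
rows of $U$ and of $V$ determine each other. Hence
$(T_1^\ell,U_{j1},\dots,U_{j,i-1})$ is a relabeling of all the channel outputs
together with all the input bits that precede $U_{ji}$.
\end{proof}

\section{Polarization}

Let $A_i$ be the set of columns of $G$ whose lowest $1$ is in row $i$:
\[
A_i=\{j: G_{ij}=1 \text{ and } G_{kj}=0 \text{ for all } k>i\}.
\]
No column is zero, so these $\ell$ sets partition the $\ell$ columns. Call $G$
\emph{polarizing} if $|A_i|\ge2$ for some $i$. By the pigeonhole principle, the
only alternative is that $|A_i|=1$ for every $i$. As an invertible triangular
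matrix has $1$s on its diagonal, this alternative holds exactly when some
column permutation of $G$ is upper triangular. The definition in \cite{KS08} is
worded in terms of channels; Remark \ref{rem:definition} shows that the theorem
holds with that wording as well.

\begin{theorem}\label{thm:main}
Let $W$ be a B-DMC and let $G$ be an invertible $\ell\times\ell$ matrix over
{\rm GF(2)}.
\begin{itemize}
\item[i.] If $G$ is polarizing, then for every $\delta>0$ the fraction
\[
\theta_n(\delta)=
\frac{\#\{j: I(W_n^{(j)})\in(\delta,1-\delta)\}}{\ell^n}
\]
tends to $0$ as $n\to\infty$.
\item[ii.] Otherwise, $I(W_n^{(j)})=I(W)$ for all $n$ and $j$.
\end{itemize}
\end{theorem}

We treat one application of $G$ in Lemma \ref{lem:step} and iterate in
Section \ref{sec:convergence}. The idea is to keep only the outputs indexed by
$A_i$ when estimating $U_i$. This gives a lower bound on $I(W^{(i)})$, and
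because of \eqref{eqn:chain}, lower bounds suffice for both parts of the
theorem.

\begin{lemma}\label{lem:step}
For every B-DMC $W$:
\begin{itemize}
\item[i.] If $|A_i|\ge2$, then
$I(W^{(i)})\ge I(W)+2I(W)\,h^{-1}(1-I(W))$.
\item[ii.] If $G$ is not polarizing, then $I(W^{(i)})=I(W)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $i$ and condition on any value of $U_1^{i-1}$. Then $U_i$ is uniform, and
for $j\in A_i$ the bit $X_j$ is $U_i$ plus a constant. So the outputs $Y_j$,
$j\in A_i$, are independent given $U_i$, and each has mutual information $I(W)$
with $U_i$.

By Lemma \ref{lem:two} in the Appendix, two such observations together carry at
least $I(W)+2I(W)h^{-1}(1-I(W))$ bits about $U_i$. Averaging over $U_1^{i-1}$
proves the first claim.

If $G$ is not polarizing, then every $A_i$ supplies one such observation. Thus
$I(W^{(i)})\ge I(W)$ for all $i$, and \eqref{eqn:chain} forces equality.
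\end{proof}

The next remark only translates between definitions, and the proof of
Theorem \ref{thm:main} does not use it.

\begin{remark}\label{rem:definition}\normalfont
In \cite{KS08}, $W$ is symmetric, and $G$ is called polarizing if for some $i$
and some set $A$ of at least two columns,
\begin{equation}\label{eqn:old}
\Pr[Y_1^\ell=y_1^\ell\mid U_1^{i-1}=0,\,U_i=u]
=c(y_{A^c})\prod_{j\in A}W(y_j\mid u).
\end{equation}
(The factor $c$ is written there as a constant. Its dependence on the remaining
outputs is made explicit in \cite{KSU10}.) If $I(W)\in\{0,1\}$, then
\eqref{eqn:chain} applied to $G^{\otimes n}$ gives $I(W_n^{(j)})=I(W)$ for all
$j$, so both conclusions of the theorem hold for every $G$. If $0<I(W)<1$, the
two definitions agree, as follows.

Suppose $G$ is polarizing in our sense. Take the largest $i$ with $|A_i|\ge2$,
and put $S=\bigcup_{k>i}A_k$. The last $\ell-i$ rows of $G$ are linearly
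independent and supported on $S$, and $|S|\le\ell-i$. They therefore span all
vectors supported on $S$, so $X_S$ is uniform given $U_1^i$. When
$U_1^{i-1}=0$, we have $X_j=U_i$ on $A_i$ and $X_j=0$ outside $A_i\cup S$. This
gives \eqref{eqn:old} with $A=A_i$.

Conversely, suppose \eqref{eqn:old} holds. By Lemma \ref{lem:two},
$I(U_i;Y_1^\ell\mid U_1^{i-1}=0)>I(W)$. Any other value of $U_1^{i-1}$ adds a
fixed vector to $X_1^\ell$, which for symmetric $W$ only relabels the outputs.
Hence $I(W^{(i)})>I(W)$, and $G$ is polarizing by Lemma \ref{lem:step}(ii).
\end{remark}

\section{Convergence}\label{sec:convergence}

As in \cite{AT16}, we follow the mean square
\[
m_n=\frac1{\ell^n}\sum_{j=1}^{\ell^n}I(W_n^{(j)})^2\in[0,1].
\]

\begin{lemma}\label{lem:sum}
Let $G$ be polarizing, let $0<\delta<\frac12$, and put
$\eta=2\delta h^{-1}(\delta)>0$. Then
$\sum_{n\ge0}\theta_n(\delta)\le\ell/\eta^2$.
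\end{lemma}

\begin{proof}
For any B-DMC $Q$, the numbers $I(Q^{(i)})$ have mean $I(Q)$ by
\eqref{eqn:chain}. Therefore
\begin{equation}\label{eqn:variance}
\frac1\ell\sum_{i=1}^\ell I(Q^{(i)})^2-I(Q)^2
=\frac1\ell\sum_{i=1}^\ell\bigl(I(Q^{(i)})-I(Q)\bigr)^2 .
\end{equation}
The right side is nonnegative, and by Lemma \ref{lem:step}(i) it is at least
$\eta^2/\ell$ when $I(Q)\in(\delta,1-\delta)$. Averaging over the channels
$Q=W_n^{(j)}$ and using Observation \ref{obs:recursion}, we get
\[
m_{n+1}-m_n\ge\theta_n(\delta)\,\eta^2/\ell .
\]
The left sides sum to at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is trivial for $\delta\ge\frac12$. For $\delta<\frac12$ it follows
from Lemma \ref{lem:sum}, since the terms of a convergent series tend to $0$.
Part (ii) follows from Lemma \ref{lem:step}(ii) and
Observation \ref{obs:recursion} by induction on $n$.
\end{proof}

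The almost sure form of polarization \cite[Lemma 2]{KS08} comes from the same
estimate. Let $B_1,B_2,\dots$ be independent and uniform on
$\{1,\dots,\ell\}$, and set $Q_0=W$, $Q_{n+1}=Q_n^{(B_{n+1})}$ and
$I_n=I(Q_n)$.

\begin{corollary}
If $G$ is polarizing, then $I_n$ converges almost surely to a limit
$I_\infty\in\{0,1\}$, and $\Pr[I_\infty=1]=I(W)$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:sum}, the number of visits of $I_n$ to $(\delta,1-\delta)$
has finite mean for each $\delta>0$. Hence $\min(I_n,1-I_n)\to0$ a.s. By
\eqref{eqn:variance},
$\mathbb E\sum_n(I_{n+1}-I_n)^2=\sum_n(m_{n+1}-m_n)\le1$, so $I_{n+1}-I_n\to0$
a.s. Together these show that $I_n$ tends to $0$ or to $1$. Finally,
$\mathbb E[I_n]=I(W)$ by \eqref{eqn:chain}, and bounded convergence gives
$\mathbb E[I_\infty]=I(W)$.
\end{proof}

\section{Discussion}

The proofs in \cite{KS08,KSU10,Mor10} bring $G$ to a normal form and then
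compute one of the channels $W^{(i)}$ exactly. Lemma \ref{lem:step} needs
neither step, because it discards all but one or two outputs. The sets $A_i$
themselves occur in \cite[Section V-C]{KSU10}, where they serve to bound error
exponents.

The argument also applies to products $G_{(1)}\otimes\dots\otimes G_{(n)}$ of
different polarizing matrices of size at most $\ell$. Indeed, the proof of
Observation \ref{obs:recursion} works with any invertible matrix in place of
$G^{\otimes n}$, and $\eta$ does not depend on the matrix, so
Lemma \ref{lem:sum} holds unchanged. We have not addressed the finer results on
the speed of polarization in \cite{KSU10,BGNRS18}, or non-binary inputs.

\section*{Appendix}

It remains to bound the information gained from a second observation of a bit.

\begin{lemma}\label{lem:two}
Let $X$ be a uniform bit, and let $Y$ and $Y'$ be discrete random variables,
independent given $X$, with $I(X;Y)=I(X;Y')=t$. Then
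\[
I(X;Y,Y')\ge t+2t\,h^{-1}(1-t).
\]
\end{lemma}

\begin{proof}
Let $f(p)$ be the mutual information across the channel from $X$ to $Y'$ when
its input equals $1$ with probability $p$. Mutual information is concave in the
input distribution \cite[Theorem 2.7.4]{CT06}, and $f(0)=f(1)=0$,
$f(\frac12)=t$. Hence $f(p)\ge2t\min(p,1-p)$.

Put $P=\Pr[X=1\mid Y]$ and $M=\min(P,1-P)$. Conditioning on $Y$ changes the
distribution of $X$ but not the channel from $X$ to $Y'$, so
\begin{equation}\label{eqn:gain}
I(X;Y,Y')-t=I(X;Y'\mid Y)=\mathbb E[f(P)]\ge2t\,\mathbb E[M].
\end{equation}
Since $h$ is concave, $1-t=H(X\mid Y)=\mathbb E[h(M)]\le h(\mathbb E[M])$.
Thus $\mathbb E[M]\ge h^{-1}(1-t)$.
\end{proof}

\begin{remark}\normalfont
The number $\mathbb E[M]$ is the least probability of error in guessing $X$
from $Y$, and the last step is Fano's inequality. We do not claim
\eqref{eqn:gain} as a new inequality. For two uses of one channel, it also
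follows from the information combining bound of Erez, Ordentlich and Shamai
\cite[Theorem 2]{EOS24}, once their strong data processing coefficient is
bounded by Dobrushin's coefficient $1-2\mathbb E[M]$. What matters here is that
it follows from concavity alone and is enough for polarization.
\end{remark}

\end{document}
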